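# On rescheduling due to machine disruption when the original schedule is not optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

We study single machine rescheduling around one unexpected unavailable time interval. No completion time may move by more than a given bound, and the objective is the total weighted completion time plus the weighted maximum time deviation. A fully polynomial time approximation scheme is known when the original schedule is optimal. We ask what can be achieved when the original schedule, a job sequence without idle time, is only within a factor $\alpha$ of optimal. We show that, unless P = NP, the approximation threshold is exactly
$$\rho(\alpha)=\min\{\alpha,\ 3-2/\alpha\}.$$
That is, for every fixed $\epsilon>0$ there is a polynomial time $(\rho(\alpha)+\epsilon)$-approximation, and for every $\alpha>1$ the ratio $\rho(\alpha)-\epsilon$ is NP-hard to achieve, even if only one job is out of its optimal order. For arbitrary original sequences the threshold is $3$. If the deviation bound may be exceeded by a factor $1+\epsilon$, then the ratio $1+\epsilon$ is achievable in polynomial time for every original sequence.

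## 1 Introduction

When a machine breaks down, the schedule to be repaired is the one that was promised to the customers, and it need not be optimal. Orders may have been accepted in order of arrival, or a job may have become more important after its delivery date was announced. The approximation schemes known to us for rescheduling with the total weighted completion time all start from an optimal schedule. They use its optimality to fix the order of the jobs.

In this paper we determine how much this assumption is worth in the machine disruption model of Luo, Luo, Goebel and Lin [12]. We measure the original schedule by its own approximation ratio, and we find the approximation threshold of rescheduling as a function of that ratio.

### 1.1 Problem description and definitions

A set $\mathcal J=\{J_1,\dots,J_n\}$ of jobs is to be processed non-preemptively on one machine. The job $J_j$ has a positive integer processing time $p_j$ and a positive integer weight $w_j$. We identify jobs with their indices, and write $p(A)$ and $w(A)$ for the totals over a set $A$. In a schedule $\sigma$, the job $J_j$ starts at $S_j(\sigma)$ and completes at $C_j(\sigma)$. Let $Z(\sigma)=\sum_j w_jC_j(\sigma)$.

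The *original schedule* $\pi$ processes $J_1,\dots,J_n$ in this order without idling, so $C_j(\pi)=P_j\triangleq p_1+\dots+p_j$. Without a disruption, $Z$ is minimized by the *weighted shortest processing time* (WSPT) order, that is, by non-decreasing $p_j/w_j$ [16]. Let $Z_0$ be this minimum. We call $\pi$ *$\alpha$-optimal* if $Z(\pi)\le\alpha Z_0$. The value $\alpha=\infty$ places no restriction on the sequence, and $\rho(\infty)=3$.

At time zero we learn that the machine is unavailable in $[T_1,T_2]$, where $0\le T_1<T_2$ are integers and $T_1<P_n$. A new schedule $\sigma$ thus has two halves: the *earlier schedule* ends by $T_1$, and the *later schedule* starts at or after $T_2$. Idle time is allowed. The *maximum time deviation* of $\sigma$ is $\Delta_{\max}=\max_j|C_j(\sigma)-P_j|$.

Given rationals $k,\mu\ge 0$, a schedule is *feasible* if $\Delta_{\max}\le k$. We seek a feasible schedule minimizing $\mu\Delta_{\max}+Z(\sigma)$. In the three-field notation [2], the problem is
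$$(1,h_1\mid\Delta_{\max}\le k\mid\mu\Delta_{\max}+\textstyle\sum_j w_jC_j).$$

### 1.2 Related research

Without any concern for the original schedule, the problem is $(1,h_1\mid\mid\sum_j w_jC_j)$. It is NP-hard [9] and has a fully polynomial time approximation scheme (FPTAS); see Kacem and Mahjoub [7]. Kacem and Kellerer [6] gave an FPTAS with release dates when $w_j=p_j$. Afrati *et al.* [1] gave a polynomial time approximation scheme (PTAS) for $(1\mid r_j\mid\sum_j w_jC_j)$, the non-preemptive problem with release dates and no unavailability. We use it as a subroutine.

Hall and Potts [4] introduced bounds on the time deviation in rescheduling for new orders. With the total weighted completion time and an optimal original schedule, FPTASes were found by Hall and Potts [5] for delayed jobs, by Luo *et al.* [12] for a machine disruption, and by Lendl *et al.* [10] for new orders.

Arbitrary original schedules have been studied with other objectives or constraints. Hall *et al.* [3] considered the maximum lateness under repeated arrivals of new orders. Liu and Ro [11] considered the makespan under a machine disruption, where every original sequence is optimal. Nicosia *et al.* [13] reordered a given sequence through a last-in-first-out buffer. Rener *et al.* [14] examined when old jobs must be resequenced. Their hardness proof for the number of late jobs exchanges a long job with the job after it, as our reduction does.

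The closest work is [12], which settles the case $\alpha=1$ of our question. We know of no earlier constant ratio for arbitrary original sequences in this model, and of no earlier result excluding a PTAS.

### 1.3 Our contributions and organization

For every fixed $\epsilon>0$ we prove the following.

- For every $\alpha\in(1,\infty]$, the ratio $\rho(\alpha)-\epsilon$ is NP-hard to achieve on instances with an $\alpha$-optimal original schedule (Theorem 5).
- The ratio $\rho(\alpha)+\epsilon$ is achievable in polynomial time. For $\alpha\le2$, where $\rho(\alpha)=\alpha$, the running time is also polynomial in $1/\epsilon$ (Theorem 10).
- The ratio $1+\epsilon$ is achievable in polynomial time for every $\alpha$, if the output may have $\Delta_{\max}\le(1+\epsilon)k$ (Theorem 11).

Section 2 introduces a relaxation and shows how to repair its solutions. The two bounds on the cost of this repair give the two branches of $\rho$. Section 3 proves the hardness result, and Section 4 presents the matching algorithms. Section 5 treats the relaxed deviation bound, and Section 6 concludes.

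## 2 Preliminaries

### 2.1 Problem setting

Let $j_1=\min\{j\mid P_j>T_1\}$ and $k_0=T_2-P_{j_1-1}\ge1$, with $P_0=0$. As observed in [12], one of $J_1,\dots,J_{j_1}$ lies in the later schedule, so $\Delta_{\max}\ge k_0$. Delaying $J_{j_1},\dots,J_n$ by $k_0$ attains this bound. We therefore assume $k\ge k_0$.

Define the *release date* $r_j=\max\{0,P_{j-1}-k\}$. A schedule is feasible exactly when $r_j\le S_j\le P_{j-1}+k$ for all $j$. Call $J_j$ *urgent* if $P_{j-1}+k<T_2$. A schedule is *semi-feasible* if it respects the release dates and has all urgent jobs in the earlier schedule. Every feasible schedule is semi-feasible.

Call $J_j$ a *free job* if $P_{j-1}<k$, and a *chain job* otherwise. Put $e_j=0$ for a free job and $e_j=r_j+p_j=P_j-k$ for a chain job. Let $e(A)=\max_{j\in A}e_j$, with $e(\emptyset)=0$. The values $e_j$ are non-decreasing in $j$. The intervals $[r_j,e_j]$ of the chain jobs do not overlap, so
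$$\text{the chain jobs with } e_j\le t \text{ have total processing time at most } t. \tag{1}$$

We fix one WSPT order of $\mathcal J$. A *WSPT prefix* of a set $Q$ consists of its first few jobs in this order. Comparing the ratios $w_j/p_j$ on $H\setminus A$ and $A\setminus H$ gives:
$$\text{if } H \text{ is a WSPT prefix of } Q,\ A\subseteq Q \text{ and } p(A)\le p(H), \text{ then } w(A)\le w(H). \tag{2}$$

### 2.2 Structure properties of the semi-feasible schedules

To process a set *as a batch from time $t$* means to process its jobs in the order of $\pi$, each as early as $t$ and the release dates allow.

**Lemma 1.** *A batch $B$ processed from time $t\ge0$ ends at $\max\{t+p(B),e(B)\}$. Hence successive batches $B_1,\dots,B_s$ processed from time $t$ end at the largest of $t+p(B_1\cup\dots\cup B_s)$ and the values $e(B_r)+p(B_{r+1}\cup\dots\cup B_s)$, $1\le r\le s$.*

*Proof.* The batch ends at the largest of $t+p(B)$ and the values $r_j+p(\{i\in B\mid i\ge j\})$, $j\in B$. For a free job this value is at most $p(B)$. For a chain job it is at most $P_l-k=e(B)$, where $l=\max B$, with equality for $j=l$. The second statement follows by induction. ∎

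**Lemma 2.** *Let $\sigma$ be semi-feasible, and choose a suffix of each half. Reprocess each suffix as a batch from the completion time of the preceding job in its half, or from $0$ or $T_2$, respectively, if there is no such job. The resulting schedule $\hat\sigma$ is semi-feasible, and $Z(\hat\sigma)\le Z(\sigma)+Z(\pi)-Z_0$.*

*Proof.* In a schedule without idling, a pair of jobs with $i$ before $j$ contributes $p_iw_j$ to $Z-\sum_j p_jw_j$. The WSPT order minimizes the contribution of every pair, so
$$Z(\pi)-Z_0=\sum_{i<j}\max\{0,\ p_iw_j-p_jw_i\}.$$

We sort each suffix by adjacent swaps, as in [12, Lemma 1]. Suppose $J_j$ immediately precedes $J_i$ and $i<j$. Start $J_i$ at the old starting time of $J_j$, and start $J_j$ right after it. This respects the release dates since $r_i\le r_j$, and the pair ends no later than before. The cost grows by at most $p_iw_j-p_jw_i$, and each pair is swapped at most once. Finally, moving the sorted jobs as early as possible does not increase the cost. ∎

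**Lemma 3.** *A semi-feasible schedule $\sigma$ can be turned in polynomial time into a feasible schedule $\hat\sigma$ with*
$$Z(\hat\sigma)\le\min\{\,Z(\sigma)+Z(\pi)-Z_0,\ \ 3Z(\sigma)-Z_0\,\}. \tag{3}$$
*In particular, if $\pi$ is $\alpha$-optimal then $Z(\hat\sigma)\le\rho(\alpha)Z(\sigma)$.*

*Proof.* Write $C_j=C_j(\sigma)$. Apply Lemma 2 to the two suffixes formed by the jobs with $C_j>k$. This gives the first bound in (3).

We check feasibility. A job outside the suffixes completes by $k\le P_j+k$. Let $B$ be a non-empty suffix, reprocessed from time $t$, and let $a=\min B$. Either $t\le k$, or $t=T_2$ and $J_a$ is not urgent. In both cases $t\le P_{a-1}+k$. For $j\in B$ put $B_{\le j}=\{i\in B\mid i\le j\}$. By Lemma 1,
$$C_j(\hat\sigma)=\max\{t+p(B_{\le j}),\ e_j\}\le P_j+k. \tag{4}$$
So $\hat\sigma$ is feasible.

For the second bound, let $I_j$ be the amount of time in $[0,C_j]$ during which $\sigma$ processes nothing, the disruption included. We claim that
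$$C_j(\hat\sigma)\le 2C_j+I_j\quad\text{for all } j.$$
This is clear outside the suffixes. For $j\in B$, let $l\ge j$ be the largest index of a job that $\sigma$ completes by time $C_j$. Its release date gives $P_l\le C_j+k<2C_j$. Let $A$ be the set of jobs that $\sigma$ completes by time $t$. No job runs across $t$, so $t\le p(A)+I_j$. The sets $A$ and $B_{\le j}$ are disjoint subsets of $\{1,\dots,l\}$. Therefore
$$t+p(B_{\le j})\le P_l+I_j\le 2C_j+I_j.$$
Since also $e_j\le C_j$, the claim follows from (4).

The values $C_j-I_j$ are the completion times of a schedule on the undisrupted machine, so $\sum_j w_j(C_j-I_j)\ge Z_0$. Summing the claim with weights now gives
$$Z(\hat\sigma)\le 2Z(\sigma)+\sum_j w_jI_j\le3Z(\sigma)-Z_0.$$

If $\pi$ is $\alpha$-optimal with $\alpha<\infty$, the first bound in (3) is at most $Z(\sigma)+(\alpha-1)Z_0\le\alpha Z(\sigma)$. Averaging $Z(\sigma)+(\alpha-1)Z_0$ and $3Z(\sigma)-Z_0$ with coefficients $1/\alpha$ and $1-1/\alpha$ cancels $Z_0$ and gives $(3-2/\alpha)Z(\sigma)$. For $\alpha=\infty$ the second bound suffices. ∎

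### 2.3 Trimming a state space

We use the standard trimming technique [17] with one exact coordinate, as in [12, Section 4.2]. Consider a process that makes $n$ decisions, each among a constant number of options. Its state is $(x;y)$, where $x$ is a number and $y$ is a vector of constant dimension with entries in $\{0\}\cup[1,\Lambda]$. An option replaces $(x;y)$ by $(g(x);f(y))$, where $g$ and $f$ are non-decreasing and $f(cy)\le cf(y)$ for all $c\ge1$.

**Lemma 4.** *For $0<\gamma\le1$, a list of reachable final states with the following property can be computed using a number of transitions polynomial in $n$, $\log\Lambda$ and $1/\gamma$. For every reachable final state $(x;y)$, the list contains a state $(x';y')$ with $x'\le x$ and $y/(1+\gamma)\le y'\le(1+\gamma)y$.*

*Proof.* Let $c=1+\gamma/(2n)$. Partition the range of each entry of $y$ into $\{0\}$ and intervals whose endpoints have ratio $c$. After each decision, keep in every cell of the product partition one state with the smallest $x$. By induction, every state reachable in $i$ decisions has a kept state with $x'\le x$ and $c^{-i}y\le y'\le c^iy$. Finally, $c^n\le1+\gamma$. ∎

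## 3 Inapproximability

**Theorem 5.** *For every fixed $\alpha\in(1,\infty]$ and $\epsilon>0$, it is NP-hard to approximate the rescheduling problem within $\rho(\alpha)-\epsilon$ on feasible instances with an $\alpha$-optimal original schedule. This holds even if $\mu=0$ and all jobs of $\pi$ except the last are in WSPT order.*

*Proof.* Choose rationals $y\ge0$ and $0<z<1$ with
$$\frac{y+2}{y+z}<\alpha\qquad\text{and}\qquad\frac{y+3-z}{y+1}>\rho(\alpha)-\epsilon. \tag{5}$$
For $\alpha>2$, take $y=0$ and $z$ slightly above $2/\alpha$. For $\alpha\le2$, take $y$ with $(y+2)/(y+1)$ slightly below $\alpha$, and then $z$ close to $1$.

We reduce from Partition [8]: given positive integers $a_1,\dots,a_m$ with sum $2A$, decide whether some of them sum to $A$. After doubling, we may assume that $A$ and all $a_i$ are even.

Let $N=cA$, where the constant $c$ is a large multiple of the denominators of $y$ and $z$. In particular we require $zN>2A+1$ and $(1-z)N\ge A$. The original schedule consists of the following jobs, from top to bottom.

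| job | processing time | weight |
|---|---|---|
| the unit job | $1$ | $yN^2+1$ |
| item $i$, for $i=1,\dots,m$ | $a_i$ | $a_i$ |
| the blocker | $(2-z)N$ | $1$ |
| the rush job | $zN$ | $N$ |

Set $k=N$, $T_1=A+1$ and $T_2=(1-z)N+A+1$. The instance is feasible because $k_0\le T_2\le k$. All jobs but the rush job are in WSPT order. Moreover,
$$Z_0\ge\sum_j w_jp_j\ge(y+z)N^2\qquad\text{and}\qquad Z(\pi)\le(y+2)N^2+7AN.$$
By (5), $\pi$ is $\alpha$-optimal when $c$ is large.

**Case 1.** Some items sum to $A$. Process the unit job and these items before $T_1$. From $T_2$, process the other items, then the rush job, and then the blocker. The items complete by $T_2+A\le k$. The rush job completes at $N+2A+1$, exactly $k$ earlier than in $\pi$. The blocker starts at that time, exactly $k$ later than in $\pi$. The schedule is feasible and costs at most $(y+1)N^2+7AN$.

**Case 2.** No items sum to $A$. Consider any feasible schedule. The blocker and the rush job are longer than $T_1$, so both are in the later schedule. The blocker completes no earlier than $T_2+(2-z)N>N+2A+1$, whereas the unit job and the items must complete by $N+2A+1$. So they all precede the blocker.

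By parity, filling $[0,T_1]$ completely would require the unit job and items of total length $A$. Hence the unit job and the items take at least $A+1$ time units after $T_2$. If the rush job also preceded the blocker, the blocker would start no earlier than $T_2+A+1+zN=N+2A+2$, which is too late.

The rush job therefore follows the blocker, and completes no earlier than $T_2+2N\ge(3-z)N$. The cost is at least $(y+3-z)N^2$.

The ratio between the two cases is at least $(y+3-z)/(y+1+7/c)$. By (5), this exceeds $\rho(\alpha)-\epsilon$ when $c$ is large. ∎

## 4 Approximation algorithms

We first assume $\mu=0$, and let $Z^*$ be the optimal value. Section 4.1 gives a fast algorithm that matches Theorem 5 for $\alpha\le2$. Sections 4.2–4.4 compute a nearly cheapest semi-feasible schedule and repair it by Lemma 3. Section 4.5 treats general $\mu$. Throughout, $\epsilon=1/q$ for an integer $q\ge2$, and the constants in $O(\epsilon)$ are absolute.

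### 4.1 An order-preserving algorithm for $\mu=0$

**Theorem 6.** *If $\mu=0$ and $\pi$ is $\alpha$-optimal, a feasible schedule of cost at most $(1+\epsilon)\alpha Z^*$ can be found in time polynomial in the input size and $1/\epsilon$.*

*Proof.* Consider the semi-feasible schedules that consist of one batch from time $0$ and one batch from time $T_2$. They are all feasible, by the computation in (4). By Lemma 2, one of them costs at most $Z^*+(\alpha-1)Z_0\le\alpha Z^*$.

Assign $J_1,\dots,J_n$ in turn to the two halves, allowing only the earlier half for an urgent job. The state is $x=\ell^1$ and $y=(\ell^1,\ell^2,Z)$, where $\ell^1$ and $\ell^2$ are the current ends of the halves. Initially $y=(0,T_2,0)$. Assigning $J_j$ to half $i$ replaces $\ell^i$ by $\max\{\ell^i+p_j,e_j\}$, and then adds $w_j\ell^i$ to $Z$. Apply Lemma 4 with $\gamma=\epsilon$, and return the cheapest listed schedule with $x\le T_1$. ∎

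For $\alpha>2$ we have $\rho(\alpha)<\alpha$, and we need to reorder the jobs within the halves.

### 4.2 Guessing most of the earlier jobs

We use the geometric division of time from [1]. Given an earlier schedule that respects the release dates, group its jobs by the interval $((1+\epsilon)^{i-1},(1+\epsilon)^i]$ containing their completion time. Let $B_1,\dots,B_m$ be the non-empty groups in order, and let $\tau_s$ be the last completion time in $B_s$. Put $\tau_0=0$ and $E_s=B_1\cup\dots\cup B_s$. For $r\le s$ and $j\in B_s$,
$$e(E_s)\le\tau_s,\qquad p(E_s)-p(E_r)\le\tau_s-\tau_r,\qquad \tau_s\le(1+\epsilon)C_j. \tag{6}$$
An interval $(t,ct]$ contains at most $\log_{1+\epsilon}c+2$ of the $\tau_s$.

Call a chain job *low* if $e_j\le\epsilon T_2$, and let $\mathcal L$ be the set of low jobs. By (1), $p(\mathcal L)\le\epsilon T_2$. Let $\tilde Z\le Z^*$ be the least cost of a semi-feasible schedule.

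**Lemma 7.** *For fixed $\epsilon$, one can list in polynomial time sets $M\subseteq\mathcal J\setminus\mathcal L$, each containing all urgent jobs outside $\mathcal L$, with the following property. For some listed $M$ there is a semi-feasible schedule of cost at most $(1+\epsilon)(1+2\epsilon)\tilde Z$ whose earlier jobs outside $\mathcal L$ are exactly those of $M$.*

*Proof.* Set
$$h=\lceil\log_{1+\epsilon}q\rceil+3,\qquad K=hq,\qquad \delta=\frac{\epsilon}{h(K+2)}.$$
Take a semi-feasible schedule of cost $\tilde Z$. Group its earlier schedule as above, and let $E=E_m$. Append an empty group $B_{m+1}$ with $\tau_{m+1}=T_2$. Then append one group for each later job, in order, with $\tau_s$ its completion time. The relations (6) hold for the extended sequence.

Call $J_j$ *heavy* if $w_j>\delta\tilde Z/T_2$, and *long* if $p_j>\delta T_2$. A job is *plain* if it is not heavy, long, low or urgent. Let $Q_0$ be the set of plain free jobs. For $1\le c\le m$, let $Q_c$ be the set of plain jobs with $\tau_{c-1}<e_j\le\tau_c$. These *classes* cover the plain jobs of $E$. For $c\ge1$, a non-empty $Q_c$ requires $\epsilon T_2<\tau_c<T_2$, so at most $h$ classes are non-empty.

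**Step 1: an exchange in each class.** For a class $Q$, let $H$ be its longest WSPT prefix with $p(H)\le p(Q\cap E)$. If $H=Q$, then $Q\subseteq E$ and we leave the class alone.

Otherwise, let $J_f$ be the job of $Q$ following $H$, and let $\varphi=w_f/p_f$. Put $X=(Q\cap E)\setminus H$. Obtain $Y$ from $H\setminus E$ by deleting its $K$ longest jobs, or all of them if there are fewer. We will move $Y$ to the earlier schedule and $X$ to the later one.

Let $g=p(X)-p(Y)$. We have $0\le p(X)-p(H\setminus E)<p_f$. Also $w_j/p_j\ge\varphi$ on $H$, and $w_j/p_j\le\varphi$ on $X$. It follows that
$$Kp_j\le g\ \ (j\in Y),\qquad 0\le g\le(K+1)\delta T_2,\qquad \varphi g\le(K+1)\delta\tilde Z/T_2. \tag{7}$$

Put $v_s=p((X\cup Y)\cap E_s)$. Let $U_s$ be the shortest WSPT prefix of $X\cup Y$ with
$$p(U_s)\ge v_s-g\ \text{ if } s\le m,\qquad p(U_s)\ge v_s\ \text{ if } s>m.$$
These sets increase from $U_0=\emptyset$ to $X\cup Y$. Since $Y$ precedes $X$ in the WSPT order and $v_m-g=p(Y)$, we have $U_m=Y$.

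In every group $B_s$, replace the jobs of $X\cup Y$ by $U_s\setminus U_{s-1}$. Do this for all classes, and call the new groups $B_s'$. Process $B_1',\dots,B_m'$ as batches from time $0$, and the others as batches from time $T_2$.

**Step 2: the completion times.** A class $Q_c$ has $v_s=0$, and so $U_s=\emptyset$, for $s<c$. Hence $e(B'_s)\le\tau_s$ for all $s$.

Fix a class and let $d_s=v_s-p(U_s)$. Then $d_r\le g$ for every $r$. The exchange increases the total processing time of the groups $r+1,\dots,s$ by $d_r-d_s$, which we bound as follows.

- If $s=m$, then $d_s=g$, and the increase is at most $0$.
- If $s<m$ and $v_s\le g$, then $U_r=U_s=\emptyset$, and the increase is $v_r-v_s\le0$.
- If $s<m$ and $v_s>g$, then $d_s\ge g-g/K$ by (7). The increase is at most $g/K\le\tau_s/K=\epsilon\tau_s/h$.
- If $s>m$, then $d_s\ge-\delta T_2$. The increase is at most $(K+2)\delta T_2\le\epsilon\tau_s/h$.

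Summed over the classes, the increase is at most $\epsilon\tau_s$, and it is at most $0$ for $s=m$. Recall that $B_{m+1}=\emptyset$ and $\tau_{m+1}=T_2$. By Lemma 1 and (6), every batch $B'_s$ ends by $(1+\epsilon)\tau_s$, and $B'_m$ ends by $\tau_m\le T_1$. No urgent job has changed halves, so the new schedule is semi-feasible.

**Step 3: the cost.** For $s>m$, the exchange does not decrease the weight of the first $s$ groups, by (2). For $s\le m$ we have $U_s\subseteq Y$, so
$$w(U_s)\ge\varphi(v_s-g)\ge w(X\cap E_s)-\varphi g.$$
By (7), the first $s$ groups lose weight at most $\epsilon\tilde Z/T_2$ over all classes. Now use the identity
$$\sum_s\tau_sw(B_s)=\sum_s(\tau_s-\tau_{s-1})\,w(\mathcal J\setminus E_{s-1})$$
and its analogue for the new groups. They give
$$\sum_s\tau_sw(B'_s)\le\sum_s\tau_sw(B_s)+\tau_{m+1}\,\epsilon\tilde Z/T_2\le(1+2\epsilon)\tilde Z.$$
With Step 2, this proves the cost bound.

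**Step 4: the list.** The heavy jobs are determined by a weight threshold, which leaves at most $n+1$ possibilities. Fewer than $1/\delta$ heavy jobs are later, fewer than $1/\delta$ long jobs are earlier, and all urgent jobs are earlier. Each class consists of the plain jobs in an interval of indices. Its earlier jobs in the new schedule form a WSPT prefix of the class with at most $K$ jobs deleted. Enumerating these data yields $n^{O(hK+1/\delta)}$ sets $M$. ∎

### 4.3 A dynamic programming algorithm for the earlier schedule

Fix a listed set $M$. Call the non-urgent low jobs *optional*. A *partial solution* is an earlier schedule, respecting the release dates, of a set $E\subseteq M\cup\mathcal L$ that omits only optional jobs. Its *value* is $\sum_{j\in E}w_jC_j+T_2\,w(\mathcal L\setminus E)$.

**Lemma 8.** *For fixed $\epsilon$, if a partial solution exists, then one of value within $1+O(\epsilon)$ of the minimum can be found in polynomial time.*

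We use an idea of Sitters [15]: after a suitably shifted division of time into long geometric blocks, each block can afford to repeat the work of its predecessors. Here the time $T_1$ cannot be exceeded at all. The repetitions will therefore enter only the estimate of the cost, and a separate exact quantity $\lambda$ will certify that the schedule ends by $T_1$.

*Proof.* Let $F$ be the set of free jobs in $M$, and let $G=(M\cup\mathcal L)\setminus F$. We may assume $F\cup G\ne\emptyset$. Set $b=\lceil\log_{1+\epsilon}q^q\rceil+3$.

A *box* is the set of all jobs that lie in a given interval of indices, have processing time at most a given value, and lie in a given WSPT prefix of $\mathcal J$. There are $O(n^4)$ boxes, and every single job forms one. A set is *simple* if it is the intersection of $F\cup G$ with a union of at most $bq^q+b+1$ boxes.

A *vertex* is a pair $(V,t)$, where $V$ is simple and $t$ is either $0$ or a power of $1+\epsilon/n$ in $[1,10T_1]$. There are polynomially many vertices. A *walk* starts at $(\emptyset,0)$ with $\lambda=p(F)$.

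A *step* from $(V,t)$ to $(V',t')$ requires $V\cap G\subseteq V'$. It splits $G\cap(V'\setminus V)$ into a set $D$ of *accepted* jobs and a set $R$ of *rejected* jobs. The rejected jobs must be optional, and we require
$$t'\ge\max\{\,t+p(F\cap(V'\setminus V))+p(D),\ \ e(V')\,\}. \tag{8}$$
The step costs $(t'-t)\,w(F\setminus V)+t'w(D)+T_2w(R)$. It replaces $\lambda$ by
$$\max\{\,\lambda+p(D),\ \ e(V')+p(F\setminus V')\,\}. \tag{9}$$

A walk is *complete* if it has at most $n$ steps, ends with $\lambda\le T_1$, and its last set omits only optional jobs of $F\cup G$. Each omitted job is rejected and adds $T_2w_j$ to the cost.

**Step 1: a complete walk gives a partial solution of no greater value.** Let the walk visit $(V_s,t_s)$ and accept $D_s$ in step $s$. Let batch $s$ consist of $D_s$ and the free jobs that appear for the first time in $V_s$. Process these batches from time $0$. By (8) and Lemma 1, batch $s$ ends by $t_s$.

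The jobs after batch $r$ have total processing time at most $p(F\setminus V_r)+\sum_{s>r}p(D_s)$. By (9), the final $\lambda$ equals
$$\max_{r\ge0}\Big\{e(V_r)+p(F\setminus V_r)+\sum_{s>r}p(D_s)\Big\}. \tag{10}$$
Lemma 1 thus shows that the schedule ends by $\lambda\le T_1$.

A job $j\in D_s$ is charged $t_sw_j$. A free job of batch $s$ lies in $F\setminus V_r$ for all $r<s$, so it is charged at least $t_sw_j$. The value is therefore at most the cost of the walk.

**Step 2: a partial solution gives a complete walk of nearly the same cost.** Group the partial solution as in (6), with $E=E_m$. For $u\in\{0,\dots,q-1\}$, let $\beta_s$ be the largest number strictly below $\tau_s$ of the form $q^i$, with $i\in\mathbb Z$ and $i\equiv u\pmod q$. As $u$ varies, $\beta_s$ runs through distinct powers of $q$ below $\tau_s$, whose sum is at most $2\tau_s$. So we can fix $u$ with
$$\sum_s\beta_sw(B_s)\le2\epsilon\sum_s\tau_sw(B_s). \tag{11}$$
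The indices $s$ with a common value $\beta_s=\beta$ form a *block*. They satisfy $\beta<\tau_s\le q^q\beta$, so there are at most $b-1$ of them.

For this block, call a job *small* if $p_j\le\beta/b$. Let $Q_0$ now be the set of small jobs of $F$. For $c$ in the block, let $Q_c$ be the set of small jobs of $G$ with $\max\{\beta,\tau_{c-1}\}<e_j\le\tau_c$. For $s$ in the block, define $V_s$ as the union of:

1. the jobs of $E_s$ that are not small, of which there are at most $bq^q$;
2. the jobs of $G$ with $e_j\le\beta$;
3. for $c=0$ and each $c\le s$ in the block, the shortest WSPT prefix $H$ of $Q_c$ with $p(H\cap E)\ge p(Q_c\cap E_s)$.

This set is simple. Every job of $E_s$ is covered by part 1 or 2, or belongs to a class used in part 3. Part 2 has total processing time at most $\beta$, by (1). In part 3, each $p(H\cap E)$ exceeds its target by at most $\beta/b$. Applying (2) to each $Q_c\cap E$, we obtain
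$$e(V_s)\le\tau_s,\qquad p(E_s)\le p(V_s\cap E)\le p(E_s)+2\beta_s,\qquad w(V_s\cap E)\ge w(E_s). \tag{12}$$
In particular $V_m\supseteq E$.

Put $V_0=\emptyset$. Within a block the sets $V_s$ increase. If $s$ begins a block, then $e(V_{s-1})\le\tau_{s-1}\le\beta_s$, so part 2 ensures $V_{s-1}\cap G\subseteq V_s$. Let the walk follow $V_0,\dots,V_m$ and accept exactly the jobs of $G\cap E$. By (10), (12) and (6), its final $\lambda$ is
$$\max_r\{e(V_r)+p(E\setminus V_r)\}\le\max_r\{\tau_r+p(E\setminus E_r)\}\le\tau_m\le T_1.$$

It remains to choose the times. Put $\ell_s=p(E\cap(V_s\setminus V_{s-1}))$, $\theta_0=0$ and $\theta_s=\max\{\theta_{s-1}+\ell_s,\tau_s\}$. We show by induction that
$$\theta_s\le\tau_s+4\beta_s.$$
Let $a$ be the first index in the block of $s$, and let $\beta=\beta_s$. The sets increase within the block, so (12) and (6) give
$$\ell_a+\dots+\ell_s\le\tau_s+2\beta,\qquad \tau_r+\ell_{r+1}+\dots+\ell_s\le\tau_s+2\beta\quad(a\le r\le s).$$
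Hence $\theta_s\le\theta_{a-1}+\tau_s+2\beta$. By induction, $\theta_{a-1}\le\beta+4\beta/q^q\le2\beta$, and the bound follows.

Let $t_0=0$, and let $t_s$ be $\max\{t_{s-1}+\ell_s,\tau_s\}$ rounded up to a power of $1+\epsilon/n$. Then (8) holds, and
$$t_s\le(1+\epsilon/n)^s\theta_s\le(1+2\epsilon)\theta_s\le10T_1.$$
So the walk is complete. Its rejections cost $T_2w(\mathcal L\setminus E)$. By (12), the rest of its cost is
$$\sum_s(t_s-t_{s-1})\,w(E\setminus V_{s-1})\le\sum_s(t_s-t_{s-1})\,w(E\setminus E_{s-1})=\sum_st_sw(B_s).$$
By (11) and (6), this is at most $(1+2\epsilon)(1+8\epsilon)(1+\epsilon)\sum_{j\in E}w_jC_j$.

**Step 3: finding a nearly cheapest complete walk.** Guess a power of two $\Phi$ between the least cost of a complete walk and twice that cost. The cost of a walk is a sum of at most $2n$ terms, one for each step and one for each job of $G$. Round each term up to a multiple of $\epsilon\Phi/n$. This adds at most $2\epsilon\Phi$, and only $O(n/\epsilon)$ rounded totals need to be considered.

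A smaller $p(D)$ can only help in (8) and (9). For each pair of vertices and each rounded step cost, we therefore keep a split with the least $p(D)$. The usual knapsack recurrence over the jobs of $G\cap(V'\setminus V)$ finds it.

The update (9) is non-decreasing in $\lambda$. So it suffices to store the least $\lambda$ for each number of steps, vertex and rounded total cost. This table has polynomial size and is filled in order of the number of steps. It yields a complete walk within $1+4\epsilon$ of the cheapest, and Steps 1 and 2 finish the proof. ∎

### 4.4 A $(\rho(\alpha)+\epsilon)$-approximation for $\mu=0$

**Theorem 9.** *For fixed $\epsilon$, if $\mu=0$ and $\pi$ is $\alpha$-optimal, a feasible schedule of cost at most $(\rho(\alpha)+\epsilon)Z^*$ can be found in polynomial time.*

*Proof.* For each set $M$ listed in Lemma 7, do the following.

1. Compute an earlier schedule by Lemma 8. Discard $M$ if there is none.
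2. Process the omitted low jobs from time $T_2$. They complete by $(1+\epsilon)T_2$.
3. Schedule the jobs outside $M\cup\mathcal L$ by the PTAS for $(1\mid r_j\mid\sum_jw_jC_j)$ [1], with release dates $\max\{r_j,T_2\}$. Delay this schedule by $\epsilon T_2$, which multiplies its cost by at most $1+\epsilon$.

Each resulting schedule is semi-feasible. Let $\sigma$ be the cheapest.

Consider the set $M$ and the schedule promised by Lemma 7. The earlier half of that schedule is a partial solution, of value at most the contribution of $M\cup\mathcal L$ to its cost. Its jobs outside $M\cup\mathcal L$ form a solution of the instance in item 3. Therefore
$$Z(\sigma)\le(1+O(\epsilon))\tilde Z\le(1+O(\epsilon))Z^*.$$
Apply Lemma 3 to $\sigma$. Since $\rho(\alpha)\le3$, rescaling $\epsilon$ gives the theorem. ∎

### 4.5 The general case

**Theorem 10.** *For every fixed $\epsilon>0$, the problem $(1,h_1\mid\Delta_{\max}\le k\mid\mu\Delta_{\max}+\sum_jw_jC_j)$ with an $\alpha$-optimal original schedule has a polynomial time $(\rho(\alpha)+\epsilon)$-approximation. For $\alpha\le2$, the running time can be made polynomial in $1/\epsilon$ as well.*

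*Proof.* We sample the deviation bound geometrically, as in [12, Section 4.3]. For each distinct value $k_i=\min\{k,k_0(1+\epsilon)^i\}$, $i\ge0$, apply Theorem 9 with $k_i$ in place of $k$. For $\alpha\le2$, use Theorem 6 instead. Return the schedule with the best objective value.

Let $\sigma^*$ be optimal, with maximum time deviation $k^*$. Some $k_i$ lies in $[k^*,(1+\epsilon)k^*]$. The schedule found for it has objective value at most
$$(1+\epsilon)\mu k^*+(1+\epsilon)\rho(\alpha)Z(\sigma^*).$$
Rescaling $\epsilon$ completes the proof. ∎

## 5 A PTAS with a relaxed deviation bound

In Theorem 5, the blocker misses its deviation bound by a single time unit. We show that the hardness disappears when a small excess is tolerated.

**Theorem 11.** *For every fixed $\epsilon>0$ and every feasible instance, with any original sequence, one can find in polynomial time a schedule with $\Delta_{\max}\le(1+\epsilon)k$ whose objective value is at most $1+\epsilon$ times the optimum under $\Delta_{\max}\le k$.*

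*Proof.* By the sampling in Theorem 10, it suffices to treat $\mu=0$, with $O(\epsilon)$ in place of $\epsilon$. Again let $1/\epsilon$ be an integer. Put $\eta=\epsilon k$.

**Step 1: segments.** Cut an optimal schedule $\sigma^*$ into $O(\epsilon^{-2})$ non-empty segments of consecutive jobs, as follows.

- In each half, the jobs starting at or after $k/\epsilon$ form a *tail*.
- Every other job that runs across a multiple of $\eta$ forms a *single* segment.
- The remaining jobs of one half within one interval $[i\eta,(i+1)\eta]$ form a *short* segment.

Let segment $s$ start at $u_s$, and let $a_s$ and $b_s$ be its least and greatest job indices. Guess the sequence of segments with their types and halves, and all $a_s$ and $b_s$. For each segment other than a tail, also guess the least $\hat u_s\ge u_s$ such that $\hat u_s+1$ is a power of $1+\epsilon$. There are polynomially many guesses.

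**Step 2: assigning the jobs.** Take the jobs in WSPT order, and assign $J_j$ to a segment $s$ with $a_s\le j\le b_s$. If $s$ is a tail, charge $w_j(P_j+k)$. Otherwise add $p_j$ to the load $\ell_s$ of the segment, and then charge $w_j(\hat u_s+\ell_s)$.

The assignment of $\sigma^*$ is charged at most $(1+2\epsilon)Z^*$. Indeed, a job in a tail has $P_j+k\le C_j+2k\le(1+2\epsilon)C_j$. In any other segment, the WSPT order from $u_s$ costs no more than $\sigma^*$ does, and $\hat u_s+\ell_s\le(1+\epsilon)(u_s+\ell_s)$.

Apply Lemma 4 with $\gamma=\epsilon^2$. Here $x$ is the total load of the earlier segments, and $y$ consists of the loads $\ell_s$ and the total charge. The list contains an assignment that compares with that of $\sigma^*$ as follows:

- its earlier load is no greater;
- its single segments are the same;
- the load of each short segment changes by at most an $\epsilon^2$ fraction, so these changes total at most $\epsilon^2\cdot k/\epsilon=\eta$;
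- its charge is at most $(1+O(\epsilon))Z^*$.

**Step 3: timing.** Sequence this assignment segment by segment. Process each tail as a batch, and every other segment in WSPT order without idling. For the analysis, start segment $s$ as early as possible in its half, but not before $u_s-\eta$. A tail comes last in its half, so the starting time $u_s'$ satisfies
$$|u'_s-u_s|\le\eta\qquad\text{and}\qquad u'_s\le(1+\epsilon)u_s.$$

The earlier half ends by $T_1$. By Lemma 1, its end is one of three quantities. The first is its total load, which has not increased. The second is $u_s-\eta$ plus the load from some segment $s$ on, and this load has increased by at most $\eta$. The third is the value $e(\cdot)$ of its tail $s$, which is at most $e_{b_s}\le T_1$.

Every time deviation is at most $k+2\eta$. This is immediate for a single segment. A job in a short segment has $u_s-k\le P_{a_s}\le P_j\le P_{b_s}\le u_s+\eta+k$, and it completes in $[u_s-\eta,u_s+2\eta]$. A tail has $u_s\le P_{a_s-1}+k$, so its jobs complete in $[P_j-k,P_j+k+\eta]$, as in (4). These bounds also show that the cost is at most $1+\epsilon$ times the charge.

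The algorithm does not need the values $u_s$. For each listed assignment, it processes the two sequences as early as possible subject to $C_j\ge P_j-k-2\eta$. It returns the cheapest result whose earlier half ends by $T_1$ and whose deviation is at most $k+2\eta$. For the assignment above, no job completes later than in the analysis, so the theorem follows. ∎

**Corollary 12.** *The total cost problem $(1,h_1\mid\mid\mu\Delta_{\max}+\sum_jw_jC_j)$ has a PTAS for arbitrary original sequences.*

*Proof.* Moving all jobs as early as possible within their halves gives $\Delta_{\max}\le T_2+P_n$ and does not increase $Z$. So some optimal schedule satisfies this bound. Apply Theorem 11 with $k=T_2+P_n$. ∎

## 6 Concluding remarks

We studied rescheduling around one unavailable interval when the original sequence is only $\alpha$-optimal. Unless P = NP, the approximation threshold is $\alpha$ for $1\le\alpha\le2$ and $3-2/\alpha$ for $\alpha\ge2$. In the first range, keeping the original order within each half already attains the threshold. One misplaced job suffices for the lower bound, while any fixed relative tolerance in the deviation bound restores an approximation scheme.

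Two questions remain. We have not decided whether the ratio $\rho(\alpha)$ itself is achievable for $\alpha>1$. Also, the exponent in the running time of Theorem 9 grows rapidly with $1/\epsilon$, and we do not know whether a running time polynomial in $1/\epsilon$ is possible for $\alpha>2$.

## References

1. F. Afrati, E. Bampis, C. Chekuri, D. Karger, C. Kenyon, S. Khanna, I. Milis, M. Queyranne, M. Skutella, C. Stein and M. Sviridenko. Approximation schemes for minimizing average weighted completion time with release dates. *Proceedings of FOCS*, 32–43, 1999.
2. R. L. Graham, E. L. Lawler, J. K. Lenstra and A. H. G. Rinnooy Kan. Optimization and approximation in deterministic sequencing and scheduling: a survey. *Annals of Discrete Mathematics*, 5:287–326, 1979.
3. N. G. Hall, Z. Liu and C. N. Potts. Rescheduling for multiple new orders. *INFORMS Journal on Computing*, 19:633–645, 2007.
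4. N. G. Hall and C. N. Potts. Rescheduling for new orders. *Operations Research*, 52:440–453, 2004.
5. N. G. Hall and C. N. Potts. Rescheduling for job unavailability. *Operations Research*, 58:746–755, 2010.
6. I. Kacem and H. Kellerer. Fast approximation algorithms to minimize a special weighted flow-time criterion on a single machine with a non-availability interval and release dates. *Journal of Scheduling*, 2011. doi:10.1007/s10951-009-0146-4.
7. I. Kacem and A. R. Mahjoub. Fully polynomial time approximation scheme for the weighted flow-time minimization on a single machine with a fixed non-availability interval. *Computers & Industrial Engineering*, 56:1708–1712, 2009.
8. R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 85–103, 1972.
9. C.-Y. Lee. Machine scheduling with an availability constraint. *Journal of Global Optimization*, 9:395–416, 1996.
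10. S. Lendl, U. Pferschy and E. Rener. Rescheduling with new orders under bounded disruption. *INFORMS Journal on Computing*, 2024. doi:10.1287/ijoc.2023.0038.
11. Z. Liu and Y. K. Ro. Rescheduling for machine disruption to minimize makespan and maximum lateness. *Journal of Scheduling*, 17:339–352, 2014.
12. W. Luo, T. Luo, R. Goebel and G. Lin. On rescheduling due to machine disruption while to minimize the total weighted completion time. arXiv:1701.07498, 2017. Journal version: *Journal of Scheduling*, 2018. doi:10.1007/s10951-018-0575-z.
13. G. Nicosia, A. Pacifici, U. Pferschy, J. Resch and G. Righini. Optimally rescheduling jobs with a LIFO buffer. arXiv:2106.15901, 2021.
14. E. Rener, F. Salassa and V. T'kindt. Single machine rescheduling for new orders: properties and complexity results. arXiv:2307.14876, 2023.
15. R. Sitters. Polynomial time approximation schemes for the traveling repairman and other minimum latency problems. arXiv:1307.4289, 2013.
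16. W. E. Smith. Various optimizers for single-stage production. *Naval Research Logistics Quarterly*, 3:59–66, 1956.
17. G. J. Woeginger. When does a dynamic programming formulation guarantee the existence of a fully polynomial time approximation scheme (FPTAS)? *INFORMS Journal on Computing*, 12:57–74, 2000.
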